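# Best Arm Identification under Nonlinear Additive Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best arm identification when only $n$ source arms can be pulled and each of $m$ target means is a known sum of functions of single source means. For targets with $s$ Lipschitz terms, the sample complexity bound of Neopane, Ramdas and Singh grows as $s^2$. We give a randomized algorithm that reduces this to $s\min\{s,\log m\}$, up to logarithmic factors. It attains the experimental design complexity of linear bandits without linearity, and on a natural nonlinear family it improves every earlier bound known to us by a factor of nearly $n$. The general guarantee allows jumps and depends only on the gaps and on the local oscillations of the transfer function. For every such profile, we show that the guarantee cannot be improved beyond logarithmic factors in the number of pulls and in the gaps.

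## I. Introduction

This paper is about choosing among options that cannot be tested directly. In the additive transfer model of Neopane, Ramdas and Singh [1], a learner pulls *source* arms and must return the best *target* arm. Each target mean is a known sum of functions of individual source means.

The main theorem of [1] bounds the sample complexity of the T-LUCB algorithm. T-LUCB adds the worst-case errors of the $s$ terms of a target, so resolving a gap $\Delta$ requires accuracy $\Delta/s$ in each term. For linear functions the errors cancel, and accuracy $\Delta/\sqrt s$ suffices. For nonlinear functions, plug-in estimates are biased and the biases can all have the same sign. We show that randomizing the number of pulls restores the cancellation, and that the resulting bound is nearly optimal.

*Some Motivating Examples.*

- **Saturating responses.** A budget plan earns a known saturating function of the unknown demand in each region. We survey regions in order to choose a plan.
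- **Counting successes.** A design is scored by the number of sites whose mean load is below the capacity it provides. Here the terms have jumps and cannot be linearized.

*Paper Outline.* Section II fixes the model and Section III reviews earlier work. Section IV presents the T-Halving algorithm. Section V states our upper bound (Theorem 2), our lower bound (Theorem 3) and their consequences. Section VI lists what remains open. All proofs are in the Appendix.

## II. Problem Setup

**Transfer Best Arm Identification.** A pull of source arm $i\in[n]$ returns an independent sample with unknown mean $\mu_i$. Target arm $a\in[m]$, where $m\ge2$, cannot be pulled and has mean
$$\nu_a=\sum_{i=1}^n f_{a,i}(\mu_i).$$
The Borel functions $f_{a,i}:\mathbb R\to\mathbb R$ are known. In the analysis, target $1$ denotes an optimal target. Given $\epsilon\ge0$, target $a$ is $\epsilon$-optimal if $\nu_a\ge\nu_1-\epsilon$.

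Write $\operatorname{osc}(g,I)=\sup_I g-\inf_I g$. For $b\ne1$, let $g_{b,i}=f_{1,i}-f_{b,i}$ and
$$\Delta_b=\max\{\nu_1-\nu_b,\epsilon\},\qquad \omega_{b,i}(r)=\operatorname{osc}\big(g_{b,i},[\mu_i-r,\mu_i+r]\big).$$
We call $(\Delta,\omega)$ the *profile* of the instance. Two special cases serve as running examples.

**Property Testing.** To find $\{i:\mu_i\in\mathcal C_i\}$, take one target for each $M\subseteq[n]$. For $i\in M$, let $f_{M,i}$ equal $1$ on $\mathcal C_i$ and $-1$ elsewhere. For $i\notin M$, let $f_{M,i}=0$.

**Lipschitz Transfer Functions.** Here $|g_{b,i}(x)-g_{b,i}(\mu_i)|\le A_{b,i}|x-\mu_i|$ for all $x$. Define
$$\rho=\min_{\lambda}\max_{b\ne1}\frac1{\Delta_b^2}\sum_{i=1}^n\frac{A_{b,i}^2}{\lambda_i},\tag{1}$$
where $\lambda$ ranges over probability vectors and $0/0=0$. For linear functions, $\rho$ is the transductive linear bandit complexity of [3].

**Definition 1.** A possibly randomized algorithm is *$(\epsilon,\delta)$-correct* if, on every instance, the probability that it stops and returns a target that is not $\epsilon$-optimal is at most $\delta$. It *needs at most $T$ pulls* on an instance if its total number of pulls $\tau$ satisfies $\mathbb P(\tau\le T)\ge1-\delta$.

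### A. Assumptions

**Assumption 1.** Each $f_{a,i}$ is continuous at $\mu_i$. If $\epsilon=0$, the optimal target is unique.

**Assumption 2.** The source arms are $\sigma$-sub-Gaussian, with $\sigma$ known.

Assumption 2 is always in force. Assumption 1 only ensures that our bounds are finite. Both come from [1]. That paper also permits infinite function values, which it uses to encode property testing. We require finite values and use the encoding above. Logarithms are natural unless a base is shown.

## III. Related Work

The closest work is [1]. Let $s_a$ be the number of nonconstant terms of target $a$. Let $\bar\nu$ be the midpoint of the two largest target means, and put $G_a=\max\{|\bar\nu-\nu_a|,\epsilon/2\}$. Theorem 2 of [1] says that, with probability $1-\delta$, T-LUCB stops within $\sum_i\max_a\tau_{a,i}$ rounds. Here $\tau_{a,i}$ is the number of pulls after which $f_{a,i}$ oscillates by less than $G_a/s_a$ on a confidence interval. Appendix A compares this bound with ours.

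Huang et al. [2] treat continuous separable rewards with bounded observations. Their complexity is a sum of inverse squared radii, where the $i$th radius is the $\ell_\infty$ distance from $\mu$ at which the $i$th part of the optimal decision changes. Like T-LUCB, their algorithm certifies its answer on a whole box of mean vectors, so it gains nothing from cancellation.

Fiez et al. [3] and Katz-Samuels et al. [4] do exploit cancellation, through least squares estimates that require linearity. Their bounds are sharper than ours for linear functions, and we claim nothing new in that case.

For general identification problems, tracking methods attain $T^*\log(1/\delta)$ as $\delta\to0$, where $T^*$ is the characteristic time [6]–[8]. They remain preferable in that limit. At moderate confidence, their finite-time bounds [7], [8] multiply $T^*$ by a stopping threshold that in general grows linearly with $n$. The general algorithm of Chen et al. [5] has a bound containing $T^*(\log(1/\delta)+n^3)$.

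Estimation of a single function of many means has also been studied. Baharav et al. [10] treat smooth functions. Cai and Low [9] show that, with equal sample sizes, estimating $\sum_i|\mu_i|$ to accuracy $\Delta$ takes of order $n^3/(\Delta^2\log n)$ samples in total. Lee and Valiant [11] give tight bounds for estimating the fraction of positively biased coins. Our Lemma 4 plays the role of their decomposition of an adaptive algorithm into single-coin contributions.

Several of our ingredients are known.

- Removing bias by refining a random subset of estimates is the idea of multilevel Monte Carlo [12], [13] and precision sampling [14]. A related randomized test of $\mu=0$ appears in [5].
- Random halving with reweighting is used by Talagrand [15], and our budget schedule resembles Sequential Halving [16].
- Our soft truncation follows Catoni [17], and our elimination of targets follows [3].

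What we add is the complexity measure (4), a rule that competes with it for all targets at once without knowing the profile, and a lower bound for every profile.

### A. Subsumed Settings

As shown in [1], the model contains ordinary best arm identification, TopK identification, thresholding bandits and combinatorial pure exploration. Section V-A evaluates our bound on several of these and on two nonlinear problems.

## IV. Algorithm

We first construct lower confidence bounds on the differences $\nu_a-\nu_b$. Set
$$L=\lceil\log_{4/3}(32n)\rceil,\qquad \Lambda=\log(32nm^2),\qquad \psi(W,x)=\min\big\{W^2x^2,\max\{1,x\}\big\}.$$

A *pass* keeps a weighted population of source arms. In each step it samples the population equally. It then selects at least half of the population, favoring arms whose remaining uncertainty matters little. A fair coin either removes each selected arm or doubles its weight. The function $\psi$ prices the error caused by such a coin toss.

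> **Algorithm 1: Pass$(\mathcal A,c,T)$**, for $\mathcal A\subseteq[m]$, $c>0$ and an integer $T\ge n$.
>
> Start with no samples, and with $W_i=1$ and $I_i=\mathbb R$ for all $i$. For $j=1,\dots,L$, as long as $S=\{i:W_i>0\}$ is nonempty:
>
> 1. Let $\ell=|S|$. Pull each $i\in S$ until it has $\lfloor T/\ell\rfloor$ samples, and let $\hat\mu_i$ be their mean.
> 2. For $i\in S$, intersect $I_i$ with $[\hat\mu_i-\beta_\ell,\hat\mu_i+\beta_\ell]$, where $\beta_\ell=\sigma\sqrt{2\log(64n^2)/\lfloor T/\ell\rfloor}$. If an interval is empty, *fail*.
> 3. Let $w_i^{ab}=\operatorname{osc}(f_{a,i}-f_{b,i},I_i)$. Over $q\in[0,1]^S$ with $\sum_iq_i\ge3\ell/4$, minimize
> $$\max_{a,b\in\mathcal A}\sum_{i\in S}q_i\,\psi(W_i,w_i^{ab}/c).$$
> 4. Let $J_j=\{i\in S:q_i\ge1/2\}$. For each $i\in J_j$, multiply $W_i$ by $1+\xi_{i,j}$, where the $\xi_{i,j}$ are independent uniform signs.
>
> If some weight is still positive at the end, *fail*.

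Line 3 is a linear program. We use $0\cdot\infty=0$ and take any feasible $q$ if its value is infinite. Since $\sum_i(1-q_i)\le\ell/4$, we always have $|J_j|\ge\ell/2$. A pass uses at most $LT$ pulls.

The pass returns a number $Z_{ab}$ for each ordered pair of distinct targets in $\mathcal A$. Let $W_{i,j}$ be the weight of arm $i$ at the start of step $j$, and let $j_i$ be the first step with $i\in J_j$. For the given pair, let $y_{i,j}$ be the infimum of $f_{a,i}-f_{b,i}$ over $I_i$ after line 2 of step $j$. Define
$$X_i=\sum_{j>j_i}W_{i,j}(y_{i,j}-y_{i,j-1}),\qquad Z_{ab}=\sum_{i=1}^n\Big(y_{i,j_i}+\frac{cX_i}{c+X_i}\Big)-c\Lambda.\tag{2}$$
The intervals are nested, so $X_i\ge0$. This term estimates the amount by which $y_{i,j_i}$ falls short of the true value. We set $Z_{ab}=-\infty$ if the pass fails or some $y_{i,j_i}=-\infty$.

*The T-Halving Algorithm.* The main loop keeps a set $\mathcal A$ of active targets, an accuracy $\eta$ and a budget $T$. The initial accuracy $D>0$ is arbitrary.

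> **Algorithm 2: T-Halving.** Input $\epsilon,\delta,f,\sigma,D$.
>
> Set $\mathcal A=[m]$, $\eta=D$, $T=n$. For $t=1,2,\dots$:
>
> 1. Let $K_t$ be the least odd integer at least $8\log(2t^2/\delta)$. Run $K_t$ independent copies of Pass$(\mathcal A,\eta/(200L\Lambda),T)$. Let $\mathrm{LCB}(a,b)$ be the median of their values $Z_{ab}$.
> 2. Simultaneously remove from $\mathcal A$ every $b$ with $\mathrm{LCB}(a,b)>0$ for some $a$. If nothing remains, return any target.
> 3. If some $a\in\mathcal A$ has $\mathrm{LCB}(a,b)\ge-\epsilon$ for all other $b\in\mathcal A$, return $a$.
> 4. If $\mathrm{LCB}(a,b)\ge-\eta/2$ for all distinct $a,b\in\mathcal A$, halve $\eta$. Otherwise double $T$.

## V. Results

We begin with correctness, which requires no regularity of $f$.

**Theorem 1.** *For every $D>0$, T-Halving is $(\epsilon,\delta)$-correct.*

To state the sample complexity, fix $\gamma>0$ and a resolution $r>0$, and put $u_{b,i}=\omega_{b,i}(r)/(\gamma\Delta_b)$. Call $p\in[0,1]^n$ *feasible* if
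$$\sum_{i:\,p_i<1}\min\Big\{u_{b,i},\frac{\Lambda u_{b,i}^2}{p_i}\Big\}\le1\qquad\text{for all }b\ne1.\tag{3}$$
The summand is $u_{b,i}$ when $p_i=0$. Define
$$k_\gamma(r)=\inf_{p\text{ feasible}}\sum_{i=1}^np_i,\qquad H_\gamma=\sup_{r>0}\frac{\sigma^2k_\gamma(r)}{r^2}.\tag{4}$$

Think of $p_i$ as the probability that arm $i$ is measured more finely than $r$. An arm with $p_i<1$ is charged the smaller of its bias when ignored and its variance when subsampled. So $k_\gamma(r)$ counts the arms that must be followed beyond resolution $r$, at a price of $\sigma^2/r^2$ pulls each. We have $k_\gamma\le n$, and Assumption 1 gives $k_\gamma(r)=0$ for small $r$. Hence $H_\gamma<\infty$.

**Theorem 2 (Sample Complexity Upper Bound).** *Suppose $D\ge\max_b\Delta_b$. Put*
$$\gamma_\star=\frac1{400L},\qquad H=H_{\gamma_\star},\qquad R=1+\Big\lfloor\log_2\frac{D}{\min_b\Delta_b}\Big\rfloor.$$
*With probability at least $1-\delta$, T-Halving returns an $\epsilon$-optimal target and*
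$$\tau\le C\,R\,\log(2n)\,\big(n+H\log(2n)\big)\,\log\frac{R+\log(2+H)}{\delta},$$
*where $C$ is a universal constant. For smaller $D$, the same holds with each $\Delta_b$ replaced by $\min\{\Delta_b,D\}$.*

For $\delta\le1/2$ we abbreviate this as $\tau\le\tilde O((n+H)\log(1/\delta))$. Our $\tilde O$ hides powers of $\log(2n)$ and $R$, and iterated logarithms. It hides no factor $\log m$.

We next show that this is nearly the best bound that depends only on the profile. Say that an instance with the same $n$ and $m$ and with Gaussian arms of variance $\sigma^2$ is *dominated* by $(\Delta,\omega)$ if target $1$ is optimal for it and its own profile satisfies $\Delta'_b\ge\Delta_b$ and $\omega'_{b,i}(r)\le\omega_{b,i}(r)$ for all $b,i,r$. The bound of Theorem 2 for $(\Delta,\omega)$ holds on all dominated instances, since neither $H$ nor $R$ increases.

**Theorem 3 (Lower Bound for Every Profile).** *Let $(\Delta,\omega)$ be the profile of any instance satisfying Assumption 1, and let $\delta\le1/16$. Suppose an $(\epsilon,\delta)$-correct algorithm needs at most $T$ pulls on every dominated instance. Then, for a universal constant $c_0>0$,*
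$$T\ge\frac{c_0\,H_{164}}{\Lambda^2\log(2n)}.$$

The quantities $H_{\gamma_\star}$ and $H_{164}$ differ by a rescaling of the gaps by $O(\log 2n)$. For regular profiles this rescaling costs only logarithms. Indeed, suppose $\omega_{b,i}(\theta r)\le C'\theta^\alpha\omega_{b,i}(r)$ for all $\theta\le1$, with constants $C'\ge1$ and $\alpha>0$. Choosing $C'\theta^\alpha=\gamma_\star/164$ gives $k_{\gamma_\star}(\theta r)\le k_{164}(r)$, so $H_{\gamma_\star}\le O(\log^{2/\alpha}(2n))H_{164}$.

From now on take $D\ge\max_b\Delta_b$. Our first corollary says that Lipschitz transfer functions cost no more than linear ones, up to logarithms. Its second part is a lower bound on the given instance itself.

**Corollary 1.** *For Lipschitz transfer functions, $H_\gamma\le4\sigma^2\Lambda\rho/\gamma^2$. Hence, with probability at least $1-\delta$,*
$$\tau\le\tilde O\big((n+\sigma^2\rho\log m)\log(1/\delta)\big).$$
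*Suppose further that $\epsilon=0$, $\delta\le1/16$, the arms are Gaussian with variance $\sigma^2$, and each $g_{b,i}$ is monotone with $|g_{b,i}(x)-g_{b,i}(\mu_i)|\ge\kappa A_{b,i}|x-\mu_i|$ for some $\kappa>0$. If a $(0,\delta)$-correct algorithm needs at most $T$ pulls on this instance, then $T\ge\kappa^2\sigma^2\rho\log(1/\delta)/8$.*

The saving persists for rougher functions.

**Corollary 2.** *Suppose $|g_{b,i}(x)-g_{b,i}(\mu_i)|\le|x-\mu_i|^\alpha$ with $\alpha\in(0,1]$, and that for each $b$ at most $s$ of the $g_{b,i}$ are nonconstant. Let $\Delta_{(i)}$ be the least $\Delta_b$ for which $g_{b,i}$ is nonconstant, or $\infty$ if there is none. Then*
$$H_\gamma\le\min\Big\{1,\frac\Lambda s\Big\}\,\sigma^2\sum_{i=1}^n\Big(\frac{2s}{\gamma\Delta_{(i)}}\Big)^{2/\alpha}.$$

For Hölder functions, the bound of [1] has this form without the factor $\min\{1,\Lambda/s\}$. Finally, $H_\gamma$ is at most the cost of any sufficiently accurate box, however many targets there are.

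**Corollary 3.** *If radii $r_i>0$ satisfy $\sum_i\omega_{b,i}(r_i)\le\gamma\Delta_b$ for every $b\ne1$, then $H_\gamma\le\sigma^2\sum_ir_i^{-2}$.*

### A. Instantiations of Theorem 2

In these examples $\sigma=1$ and $\epsilon=0$.

**Monotone Links.** Let $m=2$, $\nu_2=0$ and $\nu_1=\sum_i\phi_i(\mu_i)=\Delta\in(0,1]$. Each $\phi_i$ is an arbitrary function with difference quotients in $[1,2]$. By Corollary 1, at constant confidence the complexity of every such instance is $n^2/\Delta^2$ up to logarithms. The table compares the guarantees, with logarithms omitted.

| Guarantee | Order |
|---|---|
| Neopane et al. [1] | $n^3/\Delta^2$ |
| Complexity term of Huang et al. [2] | $n^3/\Delta^2$ |
| Chen et al. [5] | $n^5/\Delta^2$ |
| Finite-time Track-and-Stop bound [8] | at least $n^3/\Delta^2$ |
| Theorem 2 | $n^2/\Delta^2$ |

**TopK and BAI.** Let $\bar\mu$ be the midpoint of the $K$th and $(K+1)$st largest means. Then $H\le\tilde O(\sum_i(\mu_i-\bar\mu)^{-2})$. This removes the factor $K^2$ that [1] conjectured to be unavoidable for a general algorithm. For continuous functions and bounded observations, [2] already avoids this factor.

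**Property Testing and Thresholding Bandits.** Here $H\le\sum_i\operatorname{dist}(\mu_i,\partial\mathcal C_i)^{-2}$, which is the complexity term obtained in [1].

**Counting.** Let $m=2$, $|\mu_i|=r$ and $\nu_1-\nu_2=\sum_i\mathbf 1\{\mu_i>0\}-n/2=\sqrt n$. Every dominated instance has $T^*\le2\sqrt n/r^2$, whereas $H_{164}=\Omega(n/r^2)$ for large $n$. So Theorem 3 can exceed the characteristic time by a polynomial factor.

## VI. Conclusion

Randomized allocation lets estimation errors cancel in nonlinear additive targets. The resulting sample complexity is described, for every profile, by the program (3)–(4).

Several gaps remain. Our upper and lower bounds differ by logarithmic factors, by an additive $n$, and by a logarithmic rescaling of the gaps. The rescaling can matter for profiles with jumps, and the factor $\Lambda^2$ matters when $m$ is exponential in $n$. Outside the setting of Corollary 1, optimality is over the instances dominated by a profile, and a particular instance may be easier. Our constants are large, and the running time is polynomial in $m$ rather than in the size of an implicit description of the targets.

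## Appendix A. Comparison with T-LUCB from [1]

Let $\beta(t)$ be the confidence radius of T-LUCB after $t$ pulls. We assume $2\beta(t)\ge\sigma/\sqrt t$, as holds for Hoeffding-type radii. Let $\tau_{a,i}(\theta)$ be the least $t$ such that
$$\sup_{x\in[\mu_i-2\beta(t),\,\mu_i]}\operatorname{osc}\big(f_{a,i},[x,x+2\beta(t)]\big)<\frac{\theta G_a}{s_a}.$$
Put $U(\theta)=\sum_i\max_a\tau_{a,i}(\theta)$. The bound of [1] is $U(1)$.

**Proposition 1.**

*(i) $H_\gamma\le U(\gamma/4)$.*

*(ii) Suppose each $f_{a,i}$ has Lipschitz constant $B_{a,i}$, and take $A_{b,i}=B_{1,i}+B_{b,i}$. Then*
$$\rho\le4\sum_i\max_a\frac{s_aB_{a,i}^2}{G_a^2}.$$

The corresponding complexity term in [1] has $s_a^2$ in place of $s_a$.

*Proof.* Note that $G_1,G_b\le\Delta_b$.

For (i), let $r_i=\min_a2\beta(\tau_{a,i}(\gamma/4))$. The oscillation of $f_{a,i}$ on $[\mu_i-r_i,\mu_i+r_i]$ is at most $\gamma G_a/(2s_a)$. So $\sum_i\omega_{b,i}(r_i)\le\gamma(G_1+G_b)/2\le\gamma\Delta_b$. Also $\sigma^2/r_i^2\le\max_a\tau_{a,i}(\gamma/4)$. Now apply Corollary 3.

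For (ii), put $x_i=\max_as_aB_{a,i}^2/G_a^2$. Then $\sum_iA_{b,i}^2/x_i\le2G_1^2+2G_b^2\le4\Delta_b^2$. Take $\lambda$ proportional to $x$ in (1). ∎

Because of its logarithmic overheads, Theorem 2 does not improve on $U(1)$ for every instance. To obtain both guarantees, run T-Halving and T-LUCB at confidence $\delta/2$ on separate samples, alternate their pulls, and return the first answer. This is $(\epsilon,\delta)$-correct and achieves the smaller of the two bounds up to a constant factor.

## Appendix B. Proofs of Results

### A. Miscellaneous Results

This subsection analyzes one pass. Imagine that $T$ samples of every arm are drawn in advance. Let $\mathcal E$ be the event that, for all $i,\ell\in[n]$, the mean of the first $\lfloor T/\ell\rfloor$ samples of arm $i$ is within $\beta_\ell$ of $\mu_i$. The sub-Gaussian tail bound gives $\mathbb P(\mathcal E^c)\le n^2\cdot2/(64n^2)=1/32$.

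In Lemmas 1–3 we condition on samples satisfying $\mathcal E$, so only the signs are random. At a step with population size $\ell$, every $i\in S$ then satisfies
$$\mu_i\in I_i\subseteq[\mu_i-2\beta_\ell,\mu_i+2\beta_\ell].\tag{5}$$
The set $J_j$ is determined by the signs of earlier steps. If the population dies out early, we keep all quantities fixed and take $J_j=\emptyset$ for the remaining steps.

Since $|J_j|\ge|S|/2$, each step multiplies the expected population size by at most $3/4$. The pass therefore fails with conditional probability at most $n(3/4)^L\le1/32$.

We use Ville's inequality: a nonnegative supermartingale with initial value at most $1$ ever reaches $e^t$ with probability at most $e^{-t}$.

**Lemma 1.** *Fix a pair $a,b$. Let $w_{i,j}$ be the value of $w_i^{ab}$ at step $j$, and put $\Psi=\sum_j\sum_{i\in J_j}\psi(W_{i,j},w_{i,j}/c)$. Each of the following events has probability at most $e^{-\Lambda}$:*

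*(i) $Z_{ab}>\nu_a-\nu_b$;*

*(ii) the pass does not fail and $Z_{ab}<\nu_a-\nu_b-c(2\Lambda+3\Psi)$.*

*Proof.* If some $y_{i,j_i}=-\infty$, then $Z_{ab}=-\infty$ and $\Psi=\infty$, so neither event occurs. We set the two supermartingales below to zero from the first step at which this happens. This preserves the supermartingale property, so we may treat all $y_{i,j_i}$ as finite.

For $j\ge j_i$, define the deficit $d_{i,j}=(f_{a,i}(\mu_i)-f_{b,i}(\mu_i)-y_{i,j})/c$. By (5), $0\le d_{i,j}\le w_{i,j}/c$. Put $V_{i,j_i-1}=d_{i,j_i}$ and
$$V_{i,j}=\frac1c\sum_{j_i<l\le j}W_{i,l}(y_{i,l}-y_{i,l-1})+W_{i,j+1}d_{i,j}\qquad(j\ge j_i).$$
Let $x_{i,j}=W_{i,j}d_{i,j}\mathbf 1\{i\in J_j\}$. Using $W_{i,j_i}=1$ and $d_{i,j-1}=d_{i,j}+(y_{i,j}-y_{i,j-1})/c$, we get
$$V_{i,j}=V_{i,j-1}+\xi_{i,j}x_{i,j},\qquad 0\le x_{i,j}\le V_{i,j-1}.\tag{6}$$

Let $\varphi(v)=v/(1+v)$ and $\Phi_j=\sum_{i:j_i\le j}(\varphi(V_{i,j})-d_{i,j_i})$. If the pass does not fail, all final weights vanish and $V_{i,L}=X_i/c$. Hence
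$$Z_{ab}=\nu_a-\nu_b+c(\Phi_L-\Lambda).\tag{7}$$

For (i), let $M_j=\prod_{i:j_i\le j}(1+V_{i,j})e^{-d_{i,j_i}}$, with $M_0=1$. Given the past, the factors are independent. By (6), each old factor has mean equal to its previous value, and each new factor has mean $(1+d)e^{-d}\le1$, where $d=d_{i,j_i}$. So $M_j$ is a nonnegative supermartingale. Since $\varphi(v)\le\log(1+v)$, we have $\Phi_L\le\log M_L$. Ville's inequality and (7) give (i).

For (ii), note that on $[0,\infty)$ we have $0\le\varphi\le1$, $0\le\varphi'\le1$ and $-2\le\varphi''\le0$. For $0\le x\le v$ and a uniform sign $\xi$, we can therefore write $\varphi(v)-\varphi(v+\xi x)=e_0-\xi e_1$ with $0\le e_0\le\min\{x^2,1\}$ and $0\le e_1\le\min\{x,1\}$. Thus
$$\mathbb E\,e^{\varphi(v)-\varphi(v+\xi x)}\le e^{e_0+e_1^2/2}\le e^{\frac32\min\{x^2,1\}}.$$
For $i\in J_j$ we have $\min\{x_{i,j}^2,1\}\le\psi(W_{i,j},w_{i,j}/c)$. At the step $j=j_i$, arm $i$ lowers $\Phi$ by the additional amount
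$$d-\varphi(d)\le\min\{d,d^2\}\le\psi(1,w_{i,j}/c).$$
Consequently
$$\exp\Big(-\Phi_j-3\sum_{l\le j}\sum_{i\in J_l}\psi(W_{i,l},w_{i,l}/c)\Big)$$
is a supermartingale starting at $1$. So $\Phi_L\ge-3\Psi-\Lambda$ except with probability $e^{-\Lambda}$, and (7) gives (ii). ∎

The next lemma controls the weights, however the sets $J_j$ are chosen.

**Lemma 2.** *Fix $z\in[0,\infty)^n$ and $t>0$. With probability at least $1-e^{-t}$, every step $j$ satisfies*
$$\sum_i\log(1+W_{i,j}z_i)<\sum_iz_i+t.$$

*Proof.* Given the past, the new weights are independent and their means are the old weights. So $\prod_i(1+W_{i,j}z_i)$ is a martingale with initial value at most $e^{\sum_iz_i}$. Apply Ville's inequality. ∎

We now show that line 3 of the pass competes with the unknown solutions of (3).

**Lemma 3.** *Suppose $\Delta_a\le\eta$ for all $a\in\mathcal A\setminus\{1\}$, $c=\eta/(200L\Lambda)$, and $T\ge T_0:=2^{16}H\log(64n^2)$. With probability at least $1-2/32$, all steps $j$ and all pairs in $\mathcal A$ satisfy*
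$$\sum_{i\in J_j}\psi(W_{i,j},w_{i,j}/c)\le16\Lambda.$$

*Proof.* For $\ell\in[n]$, let $r_\ell=2\beta_\ell$. Since $\lfloor T/\ell\rfloor\ge T/(2\ell)$,
$$k_{\gamma_\star}(r_\ell)\le\frac{Hr_\ell^2}{\sigma^2}\le\frac{16H\ell\log(64n^2)}{T}\le\frac{\ell}{4096}.$$
For each $\ell$, fix a nonrandom $p=p^{(\ell)}$ that is feasible at resolution $r_\ell$ and has $\sum_ip_i\le\ell/2048$. For $a\ne1$, with $u_{a,i}$ evaluated at $r_\ell$ and $\gamma_\star$, put
$$x_{a,i}=\Lambda u_{a,i},\qquad z_{a,i}=\min\{x_{a,i},x_{a,i}^2/p_i\}\,\mathbf 1\{p_i<1\}.$$
Feasibility says that $\sum_iz_{a,i}\le\Lambda$. Put $x_{1,i}=z_{1,i}=0$. We apply Lemma 2 twice.

First, let $\ell'=\lfloor\ell/4\rfloor+1$ and use the vector $512p$, whose sum is at most $\ell'$, with $t=5\ell'$. Since $\log513>6$, the probability that $\ell'$ arms simultaneously have $W_{i,j}p_i\ge1$ at some step is at most $e^{-5\ell'}$. Each value of $\ell'$ arises from at most four values of $\ell$. The total failure probability is at most $4\sum_{\ell'\ge1}e^{-5\ell'}<1/32$.

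Second, use the vectors $(z_{a,i})_i$ with $t=\Lambda$. Since $\min\{1,v\}\le\log_2(1+v)$, except with probability $nme^{-\Lambda}\le1/32$ we have
$$\sum_i\min\{1,W_{i,j}z_{a,i}\}\le\frac{2\Lambda}{\log2}\le3\Lambda\qquad\text{for all }\ell,a,j.\tag{8}$$

Assume both conclusions hold, and consider a step with population size $\ell$. Let $J^*=\{i\in S:W_ip_i<1\}$. Then $|J^*|\ge3\ell/4$, so the indicator of $J^*$ is feasible in line 3.

Every $i\in J^*$ has $W_i\ge1$ and hence $p_i<1$. If $x_{a,i}\ge1$, then $\psi(W_i,x_{a,i})=x_{a,i}=z_{a,i}$. If $x_{a,i}<1$, then
$$\psi(W_i,x_{a,i})=\min\{1,W_i^2x_{a,i}^2\}\le\min\{1,\,W_ix_{a,i},\,W_ix_{a,i}^2/p_i\}=\min\{1,W_iz_{a,i}\}.$$
With (8), this gives $\sum_{i\in J^*}\psi(W_i,x_{a,i})\le4\Lambda$.

For $a\in\mathcal A\setminus\{1\}$ we have $\omega_{a,i}(r_\ell)\le\gamma_\star\eta x_{a,i}/\Lambda=cx_{a,i}/2$. By (5) and the triangle inequality for oscillations,
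$$w_i^{ab}/c\le(x_{a,i}+x_{b,i})/2\le\max\{x_{a,i},x_{b,i}\}.$$
Since $\psi$ is nondecreasing in its second argument, the linear program has value at most $8\Lambda$. Rounding at $1/2$ at most doubles this. ∎

Call a round of Algorithm 2 *ready* if its parameters satisfy the hypotheses of Lemma 3. If Assumption 1 fails, call no round ready. Call a pass *good* if all pairs satisfy $Z_{ab}\le\nu_a-\nu_b$ and, when the round is ready, also $Z_{ab}\ge\nu_a-\nu_b-\eta/4$.

Under the conclusion of Lemma 3, we have $\Psi\le16L\Lambda$, so
$$c(2\Lambda+3\Psi)\le50L\Lambda c=\eta/4.$$
The event $\mathcal E^c$, failure of the pass on $\mathcal E$, and each part of Lemma 1 summed over all pairs each have probability at most $1/32$. Lemma 3 adds $2/32$. So a pass is good with probability at least $1-6/32>3/4$.

Let $\mathcal G$ be the event that a majority of the passes is good in every round. By Hoeffding's inequality, applied conditionally on the earlier rounds,
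$$\mathbb P(\mathcal G^c)\le\sum_te^{-K_t/8}\le\sum_t\frac{\delta}{2t^2}\le\delta.$$
On $\mathcal G$, the medians $\mathrm{LCB}(a,b)$ satisfy the inequalities of a good pass.

*Proof of Theorem 1.* On $\mathcal G$ we have $\mathrm{LCB}(a,1)\le\nu_a-\nu_1\le0$, so target $1$ is never removed. A returned target $a\ne1$ therefore satisfies $\nu_a-\nu_1\ge\mathrm{LCB}(a,1)\ge-\epsilon$. ∎

### B. Results for Additive Transfer Functions

*Proof of Theorem 2.* Replace each $\Delta_b$ by $\min\{\Delta_b,D\}$ throughout. Lemma 3 is unaffected, since it uses the gaps only through (3) and the bound $\Delta_a\le\eta$. We work on $\mathcal G$.

We claim that at the start of every round, $\mathcal A\setminus\{1\}$ is nonempty and all its members have $\Delta_a\le\eta$. This holds initially. If a round does not stop, at least two targets remain. If it then halves $\eta$, every remaining $a\ne1$ satisfies $\nu_1-\nu_a\le-\mathrm{LCB}(a,1)\le\eta/2$. Moreover $\epsilon<\eta/2$, since otherwise line 3 would have stopped. This proves the claim. In particular $\eta\ge\min_b\Delta_b$ in every round, so at most $R$ rounds halve $\eta$ or stop.

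By the claim, every round with $T\ge T_0$ is ready. In such a round, let $a$ and $b$ both survive line 2. Then $\mathrm{LCB}(b,a)\le0$, so $\nu_b-\nu_a\le\eta/4$. It follows that
$$\mathrm{LCB}(a,b)\ge\nu_a-\nu_b-\eta/4\ge-\eta/2.$$
So $T$ is not doubled in that round.

Hence $T$ never exceeds $\bar T=\max\{n,2T_0\}$. The budgets of the doubling rounds sum to at most $\bar T$, and those of the other rounds to at most $R\bar T$. The number of rounds is at most
$$\bar t=R+\lceil\log_2(\bar T/n)\rceil=O(R+\log(2+H)).$$
Thus $\tau\le L\,K_{\bar t}\,(R+1)\,\bar T$, which is the stated bound. ∎

For the lower bounds, cut the algorithm off after $T$ pulls. Let $N_i$ count the pulls of arm $i$, and let $E$ be the event that the algorithm has returned target $1$. The *transcript* consists of its internal randomness, pulls and observations. For Gaussian arms, the chain rule (see [18]) gives
$$\mathrm{KL}(\mathbb P_\mu\,\|\,\mathbb P_{\mu'})=\sum_i\mathbb E_\mu[N_i]\,\frac{(\mu_i-\mu_i')^2}{2\sigma^2}.\tag{9}$$

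**Lemma 4.** *Let arm $i$ be Gaussian with variance $\sigma^2$ and mean $(2\zeta_i-1)r$, for independent bits $\zeta_i$. Let $P$ be the law of the transcript when each $\zeta_i$ has mean $\pi\in(0,1/2]$. Let $P'$ be its law when $\zeta_i$ has mean $\pi+h_i$, where $0\le h_i\le1/4$. With $t_i=\mathbb E_P[N_i]\,r^2/\sigma^2$,*
$$\mathrm{KL}(P\|P')\le\frac8\pi\sum_ih_i^2t_i.$$

*Proof.* As a function of $\zeta$, the likelihood of a transcript factorizes over the arms. So the posterior under $P$ is a product measure, say with means $\hat\pi_i$. The ratio of the two priors is $\prod_i\big(1+h_i(\zeta_i-\pi)/(\pi(1-\pi))\big)$. Taking its posterior expectation gives
$$\frac{dP'}{dP}=\prod_i(1+U_i),\qquad U_i=\frac{h_i(\hat\pi_i-\pi)}{\pi(1-\pi)}.$$
We have $\mathbb E_PU_i=0$ and $U_i\ge-1/2$. Since $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$, it follows that $\mathrm{KL}(P\|P')\le\sum_i\mathbb E_PU_i^2$.

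Fix $i$. Let $F_0$ and $F_1$ be the densities of the transcript under $P$ given $\zeta_i=0$ and $\zeta_i=1$. Put $F=(1-\pi)F_0+\pi F_1\ge\pi(F_0+F_1)$. Then $U_i=h_i(F_1-F_0)/F$, and
$$\mathbb E_PU_i^2=h_i^2\int\frac{(F_1-F_0)^2}{F}\le\frac{2h_i^2}\pi\int\big(\sqrt{F_1}-\sqrt{F_0}\big)^2\le\frac{2h_i^2}{\pi}\,\mathrm{KL}(F_0\|F_1).$$
By joint convexity of KL and (9), $\mathrm{KL}(F_0\|F_1)\le2\,\mathbb E_P[N_i\mid\zeta_i=0]\,r^2/\sigma^2\le4t_i$. ∎

*Proof of Theorem 3.* Fix $r>0$ and put
$$Q=\frac{Tr^2}{\sigma^2},\qquad\theta=\frac1{2\Lambda},\qquad v_{b,i}=\min\Big\{\frac{\omega_{b,i}(r)}{\Delta_b},5\Big\}.$$
We use the algorithm to build a vector that is feasible for $\gamma=164$ and has sum $O(\Lambda^2Q\log2n)$.

*The hard instances.* Given $0\le e_{b,i}\le v_{b,i}$ and $\pi\in[0,1/2]$, take $f'_{1,i}=0$ and
$$f'_{b,i}(x)=\Delta_b\big(e_{b,i}(\mathbf 1\{x>0\}-\pi)-3/n\big)\qquad(b\ne1).$$
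Give arm $i$ the mean $(2\zeta_i-1)r$, with $\zeta_i\in\{0,1\}$. Target $b$ then has mean $\Delta_b(Y_b-3)$, where $Y_b=\sum_ie_{b,i}(\zeta_i-\pi)$. The oscillation of $f'_{b,i}$ is zero at radii below $r$ and never exceeds $\omega_{b,i}(r)$. We use two cases.

- If every $Y_b\le1$, the instance is dominated and target $1$ is its only $\epsilon$-optimal target. So $E$ has probability at least $1-2\delta\ge7/8$.
- If some $Y_b>4$, target $1$ is not $\epsilon$-optimal. So $E$ has probability at most $1/16$.

Let $P$ be the law of the transcript when the $\zeta_i$ are independent with mean $\pi$. Put $t_i=\mathbb E_P[N_i]r^2/\sigma^2$, so that $\sum_it_i\le Q$. By Pinsker's inequality,
$$P(E)\ge3/4\ \text{ and }\ P'(E)\le1/4\quad\Longrightarrow\quad\mathrm{KL}(P\|P')\ge1/2.\tag{10}$$

*Step 1: large coefficients.* Take $e=v$ and $\pi=0$, so that $P(E)\ge7/8$. Let $B=\{i:t_i>\theta/25\}$. Then $|B|\le50\Lambda Q$. We claim that
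$$\sum_{i\notin B:\ v_{b,i}>\theta}v_{b,i}\le4\qquad\text{for every }b\ne1.\tag{11}$$
Otherwise, choose a minimal subset $G$ of these indices whose sum exceeds $4$. Then $|G|\le4/\theta+1\le5/\theta$. Setting $\zeta_i=1$ on $G$ makes $Y_b>4$. By (9), the divergence is $2\sum_{i\in G}t_i\le2/5$, contradicting (10).

*Step 2: small coefficients.* For $p\in[0,1]^n$, define
$$e_{b,i}=v_{b,i}\mathbf 1\{v_{b,i}\le\theta,\ p_i<1\},\qquad z_{b,i}=\frac{e_{b,i}^2}{\max\{e_{b,i},p_i\}},\qquad V(p)=\max_b\sum_iz_{b,i},$$
with $0/0=0$. Let $\chi=10^{-5}/\Lambda$. We claim that if $V=V(p)\ge160$, there is a $p'$ with
$$V(p')\le V/2,\qquad\sum_ip_i'\le\sum_ip_i+4Q/\chi.\tag{12}$$

Use the hard instances with these $e_{b,i}$ and with $\pi=1/(3\Lambda V)$, and let $P$ and $t_i$ now refer to them. Since $e_{b,i}^2\le z_{b,i}$, each $Y_b$ has mean zero and variance at most $1/(3\Lambda)$. Its summands are bounded by $\theta$. Bernstein's inequality gives
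$$P(Y_b>1)\le\exp\Big(-\frac1{2(1/(3\Lambda)+\theta/3)}\Big)=e^{-\Lambda}.$$
Hence $P(E)\ge7/8-me^{-\Lambda}\ge3/4$.

Fix $b$, and let $G=\{i:e_{b,i}>0,\ t_i\le\chi\max\{e_{b,i},p_i\}\}$. Suppose that $\sum_{i\in G}z_{b,i}>V/4$. Define $P'$ as in Lemma 4, with $h_i=0$ off $G$ and
$$h_i=\frac{40}V\cdot\frac{e_{b,i}}{\max\{e_{b,i},p_i\}}\le\frac14\qquad(i\in G).$$
Under $P'$, the mean of $Y_b$ is $(40/V)\sum_{i\in G}z_{b,i}\in(10,40]$. Its variance is at most $1/(3\Lambda)+40\theta<4.5$, because $\Lambda\ge\log128$. Chebyshev's inequality gives $P'(Y_b\le4)\le4.5/36=1/8$. So $P'(E)\le1/8+1/16<1/4$. But Lemma 4 gives
$$\mathrm{KL}(P\|P')\le\frac{8\chi}\pi\Big(\frac{40}V\Big)^2\sum_{i\in G}z_{b,i}\le38400\,\chi\Lambda<\frac12,$$
contradicting (10). Therefore $\sum_{i\in G}z_{b,i}\le V/4$.

Now put $p_i'=\min\{1,p_i+4t_i/\chi\}$, which does not depend on $b$. Passing from $p$ to $p'$ increases no $z_{b,i}$. If $i\notin G$ and $e_{b,i}>0$, then either $p_i'=1$ or $p_i'>4\max\{e_{b,i},p_i\}$. In both cases $z_{b,i}$ shrinks by a factor of at least $4$. So $V(p')\le V/4+V/4$, which proves (12).

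*Step 3: combining the two.* Start from $p=0$, where $V(p)\le n$. At most $\log_2(2n)$ applications of (12) give a $p$ with $V(p)<160$ and $\sum_ip_i\le4\cdot10^5\Lambda Q\log_2(2n)$. Let $p_i^*=1$ on $B$ and $p_i^*=\min\{1,\Lambda p_i\}$ elsewhere.

If $p_i^*<1$, then $i\notin B$ and $p_i<1$. By (11), the truncation of $v_{b,i}$ at $5$ is inactive for such $i$. So for $\gamma=164$, the $i$th summand of (3) at $p^*$ is at most $\min\{v_{b,i},v_{b,i}^2/p_i\}/164$. The large coefficients contribute at most $4/164$ and the small ones at most $160/164$. Thus $p^*$ is feasible, and for a universal constant $C$,
$$k_{164}(r)\le|B|+\Lambda\sum_ip_i\le C\Lambda^2\log(2n)\,\frac{Tr^2}{\sigma^2}.$$
Multiplying by $\sigma^2/r^2$ and taking the supremum over $r$ finishes the proof. ∎

*Proof of Corollary 1.* We have $u_{b,i}\le2A_{b,i}r/(\gamma\Delta_b)$. Let $\lambda$ attain (1), and take $p_i=\min\{1,4\Lambda r^2\rho\lambda_i/\gamma^2\}$. The left side of (3) is at most $\sum_iA_{b,i}^2/(\rho\lambda_i\Delta_b^2)\le1$. So $k_\gamma(r)\le4\Lambda r^2\rho/\gamma^2$.

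For the lower bound we may assume $\rho,T>0$. Put $\bar N_i=\mathbb E_\mu[N_i]+T/n$, so that $\sum_i\bar N_i\le2T$. By (1), some $b$ satisfies
$$\Sigma:=\sum_i\frac{A_{b,i}^2}{\bar N_i}\ge\frac{\rho\Delta_b^2}{2T}.$$
Obtain $\mu'$ by moving each $\mu_i$ a distance $2\Delta_bA_{b,i}/(\kappa\bar N_i\Sigma)$ in the direction that decreases $g_{b,i}$. This lowers $\nu_1-\nu_b$ by at least $2\Delta_b$, so target $1$ is no longer optimal. By (9), the divergence is at most
$$\frac{2\Delta_b^2}{\kappa^2\sigma^2\Sigma}\le\frac{4T}{\kappa^2\sigma^2\rho}.$$
On the other hand, $\mathbb P_\mu(E)\ge7/8$ and $\mathbb P_{\mu'}(E)\le\delta$. By data processing, the divergence is at least $\frac78\log(1/\delta)-\log2\ge\frac12\log(1/\delta)$. Comparing the two bounds gives the claim. ∎

*Proof of Corollary 2.* Arms with $\Delta_{(i)}=\infty$ can be given $p_i=0$ and ignored. For the others, put $\bar u_i=2r^\alpha/(\gamma\Delta_{(i)})\ge u_{b,i}$ and $r_i=(\gamma\Delta_{(i)}/(2s))^{1/\alpha}$. Thus $\bar u_i=1/s$ at $r=r_i$.

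Take $p_i=0$ if $r\le r_i$, and $p_i=\min\{1,s\Lambda\bar u_i^2\}$ otherwise. The sum in (3) has at most $s$ nonzero terms, each at most $1/s$, so $p$ is feasible. Since $\bar u_i^2/r^2$ is nonincreasing in $r$, we have $p_i/r^2\le\min\{1,\Lambda/s\}/r_i^2$. Sum over $i$. ∎

*Proof of Corollary 3.* The vector $p_i=\mathbf 1\{r_i<r\}$ is feasible, because
$$\sum_{i:\,r_i\ge r}\omega_{b,i}(r)\le\sum_i\omega_{b,i}(r_i)\le\gamma\Delta_b.$$
It satisfies $p_i/r^2\le r_i^{-2}$. ∎

### C. Results for Instantiations

*Monotone Links.* Corollary 1 applies with $A_{2,i}=2$, $\kappa=1/2$ and $\rho=4n^2/\Delta^2$. The bound of [1] requires intervals of length less than $\Delta/(2n)$ for all $n$ arms. Each radius of [2] lies between $\Delta/(2n)$ and $\Delta/n$.

Recall that $1/T^*=\sup_\lambda\inf_{\mu'}\sum_i\lambda_i(\mu_i-\mu_i')^2/2$, where $\mu'$ ranges over the mean vectors for which target $1$ is not optimal. The perturbation in the proof of Corollary 1 gives $T^*=\Omega(n^2/\Delta^2)$. Uniform $\lambda$ and the Cauchy–Schwarz inequality give $T^*=O(n^2/\Delta^2)$. The entries for [5] and [8] follow from the bounds described in Section III.

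*TopK.* Let $M_b$ be the set of arms in target $b$. Then $\Delta_b=\sum_{i\in M_1\triangle M_b}|\mu_i-\bar\mu|$ and $\omega_{b,i}(r)=2r\,\mathbf 1\{i\in M_1\triangle M_b\}$. Apply Corollary 3 with $r_i=\gamma_\star|\mu_i-\bar\mu|/2$.

*Property Testing.* We have $\omega_{b,i}(r_i)=0$ whenever $r_i<\operatorname{dist}(\mu_i,\partial\mathcal C_i)$. Apply Corollary 3 and let each $r_i$ increase to this distance.

*Counting.* The oscillations vanish at radii below $r$ and equal $1$ at radii above $r$. In a dominated instance, changing the answer therefore requires moving at least $\sqrt n$ means by at least $r$. Uniform $\lambda$ gives $T^*\le2\sqrt n/r^2$.

At resolution $2r$ and $\gamma=164$, every $u_{2,i}$ equals $1/(164\sqrt n)$. If $\sum_ip_i\le10^{-6}n$, at least $n/2$ arms have $p_i\le2\cdot10^{-6}$. The left side of (3) is then at least $\min\{\sqrt n/328,\ 10^6/(4\cdot164^2)\}$, which exceeds $1$ for $n>328^2$. For such $n$ we get $H_{164}\ge10^{-6}n/(4r^2)$. ∎
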